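# Sharp normal approximation for group sequential likelihood inference from a law of large numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in a correctly specified smooth model of fixed dimension, a quantitative law of large numbers for the observed information is enough to bound the error of group sequential normal theory. Suppose that on every stretch of $t$ consecutive observations the observed information is within $\omega(t)$ of a nonrandom, additive, nondegenerate target, with high probability and locally uniformly in the parameter. Here $\omega$ is concave and grows at most like a power below one. Then, for score-based designs with convex regions and groups of size at least $m$, the error in the stopping and decision probabilities is at most
$$Cm^{-1/2}\sum_{t\le m}\min\{\omega(t),t\}\,t^{-3/2}.$$
No independence, mixing, moment or central limit assumption is added. The constant does not depend on the number of analyses, and the order is attained for every $\omega$. For misspecified models, conditional moment assumptions give the same bound up to a logarithm. When $\omega(t)=\kappa\sqrt t$ we also obtain bounds for maximum likelihood and quasi-maximum likelihood estimators, and we apply them to Poisson regression.

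## 1 Introduction and background

Group sequential boundaries are computed as though the scores at successive analyses formed a Gaussian random walk. Jennison and Turnbull (1997) justified this for independent observations. They suggested that it should remain valid for dependent observations, given a law of large numbers (LLN) for the conditional information and a central limit theorem (CLT) for the conditional scores.

Aronowitz and Bartroff (2026) point out that this program has not been carried out in general. They seek finite-sample bounds for quasi-maximum likelihood estimators (QMLEs), using smooth test functions and keeping the groups independent. This leaves a basic question. If the dependence is restricted only by the LLN for the information, how wrong can the nominal error probabilities of a trial be?

We determine the answer up to a constant, for the LLN in condition (L) below. For correctly specified models the CLT need not be assumed, and its worst-case rate is an explicit function of the rate in the LLN (Theorems 2.2 and 2.3). If the information in $t$ consecutive observations deviates from its target by at most $t^a$, the worst-case error for groups of size at least $m$ has the following order.

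| LLN exponent | $0\le a<1/2$ | $a=1/2$ | $1/2<a<1$ |
|---|---|---|---|
| Worst-case error | $m^{-1/2}$ | $m^{-1/2}\log m$ | $m^{a-1}$ |

The bound applies directly to boundary crossing probabilities and to the law of the stopping time in total variation. The boundaries may vary arbitrarily from one analysis to the next.

Section 2 states these results and their versions for misspecified models and for estimators. Section 3 treats Poisson regression. It also shows why the finite-sample theorem of Aronowitz and Bartroff (2026) needs an additional assumption. Proofs are in the appendices.

### 1.1 Other related literature

That a nearly quadratic log-likelihood forces approximate normality is an idea of Le Cam (1986); see also Sweeting (1980) and Geyer (2013). Our main theorem is a sharp, quantitative, sequential form of this principle. Coquet et al. (1994) give rates for likelihood processes in terms of Hellinger processes, and Scharfstein et al. (1997) connect independent increments with efficiency.

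For independent data, finite-sample bounds for maximum likelihood estimators (MLEs) are due to Anastasiou and Reinert (2017), Pinelis (2017) and, in the group sequential case, Aronowitz and Bartroff (2025). Nagaev (1970) obtained the rate $n^{-1/2}$ for independent sums crossing Lipschitz boundaries. Rio (1996) obtained that rate for a single bounded stationary sum under weak dependence.

For bounded martingale differences, Bolthausen (1982) found the rate $n^{-1/2}\log n$, plus a term measuring the randomness of the total conditional variance. That term cannot be improved in general (Mourrat, 2013). It gives at best $n^{-1/4}$ when the variance fluctuates by the usual order $\sqrt n$.

The closest work in method is by Dedecker et al. (2009, 2022). They use conditional variances of partial sums, and a series like ours appears in their 2009 conditions. Under third moment assumptions they obtain nearly optimal rates in ideal metrics, and $n^{-1/4}\sqrt{\log n}$ in Kolmogorov distance. Wu et al. (2026) give multivariate martingale bounds of order $n^{-1/4}$. Our Lemma B.1 borrows the idea of dyadic induction in a Zolotarev metric, and our hypotheses force lighter tails than these authors allow. The new steps extract the required moments from the observed information alone, and then pass to crossing probabilities without losing in the rate or in the number of analyses.

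## 2 Likelihood inference with dependent data

### 2.1 Notation and asymptotic distribution

Let $Y_1,\dots,Y_n$ be observations, which may include covariates, with filtration $(\mathcal F_i)$. Write $\mathbb E_a$ and $\mathbb P_a$ for conditioning on $\mathcal F_a$. The model has conditional densities $f_i(\,\cdot\mid Y^{i-1},\theta)$, $\theta\in\mathbb R^d$. We assume throughout that they are positive on a set not depending on $\theta$, and twice continuously differentiable in $\theta$ for $|\theta-\theta_0|\le1$. Until Section 2.3 the true law is $\mathbb P=\mathbb P_{\theta_0}$.

A *window* is an integer interval $w=(a,b]\subseteq(0,n]$, of length $|w|=b-a$. Its score and observed information are
$$S_w=\sum_{i\in w}\nabla\log f_i(Y_i\mid Y^{i-1},\theta_0),\qquad J_w(\theta)=-\sum_{i\in w}\nabla^2\log f_i(Y_i\mid Y^{i-1},\theta).$$
We abbreviate the subscript $(0,b]$ to $b$. Analyses take place at $n_1<\dots<n_K=n$. We set $n_0=0$ and $m=\min_k(n_k-n_{k-1})$.

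We first record the qualitative statement, which follows quickly from Le Cam's ideas. Case (a) is the suggestion of Jennison and Turnbull, with only marginal CLTs. Case (b) assumes no CLT.

**Theorem 2.1.** *Consider correctly specified models indexed by $n\to\infty$, with $d$ and $K$ fixed. Suppose that for some positive definite matrices $\bar I_k$, every $k$ and every $R$,*
$$\sup_{|\theta-\theta_0|\le R/\sqrt n}\|n^{-1}J_{n_k}(\theta)-\bar I_k\|\to0\quad\text{in probability}.\tag{1}$$
*Suppose also that either*

*(a) $n^{-1/2}S_{n_k}$ converges in law to $\mathcal N(0,\bar I_k)$ for each $k$, or*

*(b) (1) holds under $\mathbb P_{\theta_0+h/\sqrt n}$ for every fixed $h$.*

*Then $(n^{-1/2}S_{n_k})_{k\le K}$ converges in law to a centered Gaussian vector $(X_k)$ with $\operatorname{Cov}(X_j,X_k)=\bar I_{j\wedge k}$. For $\sqrt n$-consistent roots $\hat\theta_{n_k}$ of the likelihood equations, the vectors $\sqrt n(\hat\theta_{n_k}-\theta_0)$ converge jointly to $\bar I_k^{-1}X_k$.*

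### 2.2 Non-asymptotic bounds

Fix nonrandom symmetric matrices $V_i$ with eigenvalues in $[1/\lambda,\lambda]$, and put $I_w=\sum_{i\in w}V_i$. Let $G_w$ be the sum over $w$ of independent $\mathcal N(0,V_i)$ vectors, independent of the data.

A *design* consists of convex Borel sets $\mathcal C_k,\mathcal A_k\subseteq\mathbb R^d$, $k\le K$, with $\mathcal C_K=\emptyset$. For statistics $X=(X_1,\dots,X_K)$ define the stopping time and operating characteristic
$$\tau=\min\{k:X_k\notin\mathcal C_k\},\qquad \mathrm{OC}(X)=\mathbb P(X_\tau\in\mathcal A_\tau).$$
We write $\mathrm{OC}(S)$ and $\mathrm{OC}(G)$ when $X_k=S_{n_k}$ and $X_k=G_{n_k}$. These probabilities and their complements include the rejection probabilities of the usual one-sided, two-sided and chi-squared tests. Taking each $\mathcal A_k$ to be $\emptyset$ or $\mathbb R^d$ gives every event determined by $\tau$.

A *modulus* is a nondecreasing concave function $\omega:[1,\infty)\to[1,\infty)$ such that $\omega(t)/t^\alpha$ is nonincreasing, where $\alpha\in(0,1)$ is fixed. It may depend on $n$. Set
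$$\mathcal B_\omega(m)=\frac1{\sqrt m}\sum_{t=1}^m\frac{\omega(t)\wedge t}{t^{3/2}}.$$
Our LLN assumption is the following.

**(L)** For every window $w$, the event
$$\Omega_w=\Big\{\sup_{|\vartheta-\theta_0|\le|w|^{-1/2}}\|J_w(\vartheta)-I_w\|\le\omega(|w|)\Big\}\tag{2}$$
satisfies $\mathbb P_\theta(\Omega_w^c)\le n^{-16}$ whenever $|\theta-\theta_0|\le n^{-1/2}$.

**Theorem 2.2.** *If the model is correctly specified and (L) holds, then for every $K$ and every design,*
$$|\mathrm{OC}(S)-\mathrm{OC}(G)|\le C\,\mathcal B_\omega(m),$$
*where $C$ depends only on $d,\lambda,\alpha$.*

The bound cannot be improved for any modulus, even with one analysis and conditionally Gaussian data.

**Theorem 2.3.** *For every modulus $\omega$ and every $n=m\ge2$, there is a correctly specified model with $d=1$ and $V_i=1$ in which every $\Omega_w$ holds surely and the MLE satisfies*
$$\mathbb P(\hat\theta_n>\theta_0)=\mathbb P(S_n>0)\ge\tfrac12+c\,\mathcal B_\omega(m).$$
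*Here $c>0$ depends only on $\alpha$.*

An LLN at the analysis times alone would not give such rates. To see this, let all the information lie in one observation on the lattice $s\mathbb Z$, with probabilities proportional to $\exp(\sqrt n\,\theta x-x^2/2)$. By Poisson summation, $J_n(\theta)/n=1+O(e^{-c/s^2})$ uniformly in $\theta$, while the score has atoms of order $s$. A relative error $\epsilon$ in the LLN is thus compatible with a normal approximation error of order $(\log(1/\epsilon))^{-1/2}$. The same phenomenon is familiar from the stability theory of Cramér's decomposition theorem.

### 2.3 Misspecified models

Now let $\mathbb P$ be arbitrary, let $\theta_0$ be the target of the QMLE, and allow any filtration to which the scores are adapted. The Hessian no longer controls the score, so we place the assumption on the score itself.

**(M)** For every window $w=(a,b]$ whose length $t$ satisfies $\omega(t)\le2t$, the following hold together with probability at least $1-n^{-16}$:
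$$|\mathbb E_aS_w|\le\frac{\omega(t)}{\sqrt t},\qquad\|\mathbb E_aS_wS_w^T-I_w\|\le\omega(t),\qquad\mathbb E_ae^{|S_w|/(\lambda\sqrt t)}\le2.$$

The scores need not be stationary or form a martingale.

**Theorem 2.4.** *Under (M), for every $K$ and every design,*
$$|\mathrm{OC}(S)-\mathrm{OC}(G)|\le C\,\mathcal B_\omega^+(m),\qquad \mathcal B_\omega^+(m)=\frac1{\sqrt m}\sum_{t=1}^m\frac{\omega(t)\wedge t}{t^{3/2}}\log\frac{em}t,$$
*where $C$ depends only on $d,\lambda,\alpha$.*

### 2.4 Estimators

**Corollary 2.1.** *Let $n\ge2$ and $\omega(t)=\kappa\sqrt t$ with $\kappa\ge1$. Assume one of the following.*

*(i) The model is correctly specified and (L) holds. Put $H_w=I_w$ and $j=1$.*

*(ii) Condition (M) holds, and each event (2), with $H_w$ in place of $I_w$, has probability at least $1-n^{-16}$. Here $H_w$ is the sum over $w$ of nonrandom symmetric matrices with eigenvalues in $[1/\lambda,\lambda]$. Put $j=2$.*

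*Let $\hat\theta_{n_k}$ be roots of the likelihood equations and put $\tilde X_k=H_{n_k}(\hat\theta_{n_k}-\theta_0)$. Then, for every design,*
$$|\mathrm{OC}(\tilde X)-\mathrm{OC}(G)|\le C(d,\lambda)\frac{\kappa(\log n)^j}{\sqrt m}+\mathbb P\Big(\max_k|\hat\theta_{n_k}-\theta_0|>\frac1{12\lambda\kappa}\Big).$$
*The last term may be omitted if the log-likelihoods are concave and $\hat\theta_{n_k}$ is a maximizer whenever one exists.*

The estimators are thus compared with a Gaussian vector having the sandwich covariance blocks $H_{n_k}^{-1}I_{n_k\wedge n_l}H_{n_l}^{-1}$. Affine maps preserve convexity, so the corollary applies to convex regions for the estimators themselves. Taking $\theta_0$ to be an alternative gives a bound on the error in power.

## 3 Poisson regression

Constants in this section may depend on the fixed features of the model.

### 3.1 Adaptively chosen covariates

Suppose that covariates with $|x_i|\le1$ are chosen by any rule based on the past, and that the $i$th count is conditionally Poisson with mean $e^{x_i^T\theta}$. The log-likelihood is concave, and
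$$J_w(\theta)=\sum_{i\in w}e^{x_i^T\theta}x_ix_i^T$$
varies by at most $C\sqrt{|w|}$ over the ball in (2). Hence, if $\|J_w(\theta_0)-I_w\|\le\kappa\sqrt{|w|}$ with the probability required in (L), the error for the MLE is at most $C\kappa m^{-1/2}\log n$.

For example, let $\theta_0=0$ and $x_i=\pm z_i$, where the $z_i$ are i.i.d. with nonsingular second moment and the sign records the treatment arm. Hoeffding's inequality gives $\kappa=C\sqrt{\log n}$. The error is then $O(m^{-1/2}\log^{3/2}n)$, uniformly over all response-adaptive allocation rules.

### 3.2 Serially dependent random effects

Let observation $i$ be a cluster of a bounded number of counts $Y_{ir}$. Given the random effects, the counts are independent and Poisson with means $e_{ir}e^{U_i}$, where $e_{ir}=e^{x_{ir}^T\theta_0}$. Assume that:

- the covariates are fixed and bounded, and the matrices $H_{\{i\}}=\sum_re_{ir}x_{ir}x_{ir}^T$ are uniformly positive definite;
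- $(U_i)$ is a bounded, stationary, uniformly ergodic Markov chain with $\mathbb Ee^{U_i}=1$.

We fit the Poisson model that ignores the $U_i$. This model is misspecified, and the groups are dependent.

Include the $U_i$ in the filtration and put $b_i=\sum_re_{ir}x_{ir}$. The vectors $R_i=\sum_{i<l\le n}(\mathbb E_ie^{U_l}-1)b_l$ are bounded. So are the martingale differences $M_i=(e^{U_i}-1)b_i+R_i-R_{i-1}$. We have
$$S_{(a,b]}=\sum_{a<i\le b}\Big\{\sum_r(Y_{ir}-e_{ir}e^{U_i})x_{ir}+M_i\Big\}+R_a-R_b.$$
The terms in braces are martingale differences with bounded conditional exponential moments. Their covariances given $\mathcal F_a$ approach $V_i=H_{\{i\}}+\mathbb EM_iM_i^T$ geometrically in $i-a$. Thus (M) holds with $\omega(t)=C\sqrt t$. The Hessian is nonrandom and varies as in Section 3.1, so Corollary 2.1 bounds the error for the QMLE by $Cm^{-1/2}\log^2n$.

### 3.3 Why within-group dependence must be controlled

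If a single effect $U_1$ is shared by the whole first group, the intercept-only QMLE at the first analysis tends to $\theta_0+U_1$, which need not be normal. Our hypotheses exclude this case.

Some finite-sample restriction is also needed in Theorem 2.2 of Aronowitz and Bartroff (2026). Take $K=1$, $n$ even, and the working model $\mathcal N(\theta,1)$. With probability $1/n$ let all the $Y_i$ equal one fair random sign. Otherwise let them be a uniformly chosen sign vector with sum zero. Continuing the sequence with independent signs satisfies their asymptotic conditions.

Here $\sqrt n\,\hat\theta_n$ has variance one but equals zero with probability $1-1/n$. Their terms $R_1$ and $R_2$ vanish, so their bound is $O(n^{-1/2})$. For the test function $\cos$, the actual error tends to $1-e^{-1/2}$. The reason is that resampling one observation from its marginal law need not produce an exchangeable pair under dependence. We do not use that theorem.

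## 4 Conclusions

Under correct specification and (L), the series $\mathcal B_\omega(m)$ is the exact worst-case order of the error in group sequential normal theory for scores. We have not computed the constants or their dependence on $d$. We also do not claim that the extra logarithm in Theorem 2.4 is necessary for every modulus.

## A Proof of Theorem 2.1

Put $X_k^n=n^{-1/2}S_{n_k}$. Let $L_k(h)$ be the likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ at analysis $k$. By (1),
$$\log L_k(h)=h^TX_k^n-\tfrac12h^T\bar I_kh+o_P(1).$$
Since $\mathbb EL_k(h)=1$, Markov's inequality with $h$ ranging over the signed coordinate vectors shows that $X_k^n$ is tight. Let $(X_k)$ be any subsequential joint limit.

The variables $L_k(h)$ are uniformly integrable in $n$. In case (a) this holds because their limit has mean one. In case (b), the tightness argument centered at $\theta_0+h/\sqrt n$ shows that $\log L_k(h)$ is tight under that parameter. This suffices, since $\mathbb E[L_k(h);L_k(h)>M]=\mathbb P_{\theta_0+h/\sqrt n}(L_k(h)>M)$.

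The martingale identity for $L_k(h)$, tested against bounded continuous functions of $X_1^n,\dots,X_{k-1}^n$, therefore passes to the limit. With $X_0=0$ and $\bar I_0=0$, it gives
$$\mathbb E\big[e^{h^T(X_k-X_{k-1})}\mid X_1,\dots,X_{k-1}\big]=e^{h^T(\bar I_k-\bar I_{k-1})h/2}$$
for every $h$. This identifies the limit. The statement about roots follows from Taylor's formula and (1). ∎

## B Smooth test functions

We treat (L) and (M) together. Constants $C,c>0$, and those implicit in $\asymp$, depend only on $d,\lambda,\alpha$. Put
$$(\mathcal R,\beta)=(\mathcal B_\omega(m),\,3/4)\ \text{ under (L)},\qquad(\mathcal R,\beta)=(\mathcal B^+_\omega(m),\,1/2)\ \text{ under (M)}.$$
Under (M), $\Omega_w$ denotes the event in that condition.

### B.1 Preliminaries

Let $\varepsilon(t)=\omega(t)/t$. Let $D$ be the least power of two with $D\ge4$ and $\omega(D)\le D$. Then $1/4\le\varepsilon(D)\le1$, so
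$$\omega(s)\wedge s\ge s/4\qquad(1\le s\le D).\tag{3}$$
In proving the upper bounds we may assume that $\mathcal R$ is less than any prescribed constant. By (3) we may then assume $m\ge8D$.

Call $D,2D,4D,\dots$ *scales*. In Appendices B and C, sums over $t$ or $T$ run over scales. For real $T\ge D$ let
$$\gamma(T)=\sum_{t\le T}(t/T)^\beta\varepsilon(t).$$
We have $\gamma(T)\asymp\gamma(T')$ when $T\asymp T'$. Interchanging sums and using $\varepsilon(2t)\le2^{\alpha-1}\varepsilon(t)$ gives
$$\sum_T\gamma(T)\le C,\qquad\sqrt{D/m}+\sum_{T\le m}\gamma(T)\sqrt{T/m}+\sum_{T>m}\gamma(T)\le C\mathcal R.\tag{4}$$
The logarithm in $\mathcal B^+_\omega$ arises in this interchange when $\beta=1/2$.

Under (L), let $L_w(u)$ be the product over $w=(a,b]$ of the conditional likelihood ratios of $\theta_0+u$ to $\theta_0$. Then $\mathbb E_aL_w(u)=1$. On $\Omega_w$, for $|u|\le|w|^{-1/2}$,
$$\big|\log L_w(u)-u^TS_w+\tfrac12u^TI_wu\big|\le\tfrac12|u|^2\omega(|w|).\tag{5}$$
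Take $u$ of length $|w|^{-1/2}$ in the signed coordinate directions. With $c_1=1/(\lambda\sqrt d)$, this gives
$$\mathbb E_a\big[e^{c_1|S_w|/\sqrt{|w|}};\Omega_w\big]\le C\quad\text{a.s., whenever }|w|\ge D/2.\tag{6}$$
Under (M), (6) holds by assumption. Put $c_2=c_1/4$.

To account for exceptional events we use the monotone norm
$$\|Z\|_*=\inf\{\|Z_1\|_\infty+n^2\|Z_2\|_2:Z=Z_1+Z_2\}.$$
The conditional Cauchy–Schwarz inequality gives
$$\|\mathbb E_a(YZ)\|_*\le\|\mathbb E_aY^2\|_\infty^{1/2}\,\|Z\|_*.\tag{7}$$

### B.2 Induction over scales

Say that $w$ has scale $t$ if $t/2\le|w|\le t$. For $p\in\{3,4\}$ and multi-indices $\nu$, define
$$\Delta_wf=\mathbb E_a[f(S_w);\Omega_w]-\mathbb Ef(G_w),\qquad U_w^p=\max_{|\nu|<p}|w|^{-|\nu|/2}|\Delta_wx^\nu|.$$
Let $Z_w^{p,T}$ be the supremum of $|\Delta_wf|$ over $f\in C^p$ satisfying
$$\nabla^jf(0)=0\quad(0\le j<p),\qquad\|\nabla^pf(x)\|\le e^{c_2|x|/\sqrt T}.\tag{8}$$
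We use regular conditional laws, and the supremum can be taken over a countable subclass.

For scales $t\le T\le2n$, let $\mu_p(t)$ and $z_p(t,T)$ be the maxima of $\|U_w^p\|_*$ and $\|Z_w^{p,T}\|_*$ over windows of scale $t$. Put $\zeta_p(T)=T^{-p/2}z_p(T,T)$.

**Lemma B.1.**
$$\zeta_p(T)\le C\sum_{t\le T}(t/T)^{p/2-1}\varepsilon(t)+C\sum_{t<T}(t/T)^{p/2-1}\mu_p(t).$$

*Proof.* Split a window $w$ of scale $2t\le T$ into consecutive windows $w_1,w_2$ of scale $t$, and let $f$ satisfy (8). By (6), the conditional second moment of $f(S_w)$ is at most $Ct^p$, both on $\Omega_w$ and on $\Omega_{w_1}\cap\Omega_{w_2}$. By Cauchy–Schwarz, replacing the first event by the second changes $\Delta_wf$ by at most
$$Ct^{p/2}\,\mathbb P_a(\Omega_w^c\cup\Omega_{w_1}^c\cup\Omega_{w_2}^c)^{1/2}.$$
This has $*$-norm at most $Ct^{p/2}n^{-6}\le Ct^{p/2}\varepsilon(t)$. After the replacement, $\Delta_wf$ becomes
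$$\mathbb E_a\big[\Delta_{w_2}f(x+\cdot)|_{x=S_{w_1}};\Omega_{w_1}\big]+\int\Delta_{w_1}f(x+\cdot)\,\mathbb P(G_{w_2}\in dx).\tag{9}$$

By (8), $\|\nabla^jf(x)\|\le|x|^{p-j}e^{c_2|x|/\sqrt T}$ for $j<p$. Separating from $f(x+\cdot)$ its Taylor polynomial of degree $p-1$ therefore gives
$$|\Delta_{w_i}f(x+\cdot)|\le e^{c_2|x|/\sqrt T}\big\{Z_{w_i}^{p,T}+C(|x|+\sqrt t)^pU_{w_i}^p\big\}.$$
For $0\le s\le1$ and $y\ge0$ we have $e^{sy}\le1+se^y$. Hence (6) implies
$$\mathbb E_a\big[e^{2c_2|S_{w_1}|/\sqrt T};\Omega_{w_1}\big]\le1+C\sqrt{t/T},$$
and the same bound holds for $G_{w_2}$. Applying (7) to (9), we find
$$z_p(2t,T)\le2\big(1+C\sqrt{t/T}\big)z_p(t,T)+Ct^{p/2}\{\mu_p(t)+\varepsilon(t)\}.$$
Also $z_p(D,T)\le CD^{p/2}$ by (6). The product of the factors $1+C\sqrt{t/T}$ over scales $t<T$ is bounded, so iteration proves the lemma. ∎

**Lemma B.2.** *With $p=4$ under (L) and $p=3$ under (M), $\mu_p(T)+\zeta_p(T)\le C\gamma(T)$.*

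*Proof.* Under (M), $U_w^3\le\varepsilon(|w|)$ on $\Omega_w$, and $U_w^3\le C$ elsewhere. So $\mu_3(T)\le C\varepsilon(T)$, and Lemma B.1 applies.

Assume (L). Let $w=(a,b]$ have scale $T$, and write $\Delta f=\Delta_wf(\cdot/\sqrt{|w|})$. For $|h|\le1$ put $u=h/\sqrt{|w|}$ and $\pi_h=\mathbb E_a[L_w(u);\Omega_w^c]$. By (5),
$$-C|h|^2\varepsilon(T)-C\pi_h\le\Delta e^{h^Tx}\le C|h|^2\varepsilon(T).\tag{10}$$

*The first two moments.* Take $|h|=n^{-1/2}$ and $L=L_{(0,a]}(u)$. Condition (L) gives $\mathbb E[L\pi_h]\le n^{-16}$. On $\Omega_{(0,a]}$, (5) and $\omega(n)\le n$ give $L\cdot L_{(0,a]}(-u)\ge c$. Therefore $\mathbb E[L^{-1};\Omega_{(0,a]}]\le C$. (For $a=0$, take $L=1$ and the sure event.) By Cauchy–Schwarz,
$$\mathbb E\pi_h\le n^{-16}+C(\mathbb E[L\pi_h^2])^{1/2}\le Cn^{-8}.$$
Since $\pi_h\le1$, it follows that $\|\pi_h\|_*\le Cn^{-2}$.

As $\varepsilon(T)\ge1/(2n)$, (10) now gives $\|\Delta e^{\pm v^Tx/\sqrt n}\|_*\le C\varepsilon(T)/n$ for unit vectors $v$. By (6), the half sum and half difference of these two quantities are
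$$\Delta1+\tfrac1{2n}\Delta(v^Tx)^2+O(n^{-2}),\qquad n^{-1/2}\Delta(v^Tx)+O(n^{-3/2}).$$
Also $\|\Delta1\|_*\le n^{-6}$. Polarization, using finitely many $v$, yields $\mu_3(T)\le C\varepsilon(T)$.

*The third moment.* Use only the upper bound in (10), with $h=\eta v$ and $0<\eta\le c_2/2$. The remainder after the cubic Taylor polynomial of the exponential is controlled by $Z_w^{4,T}$, so
$$\eta^3\Delta(v^Tx)^3\le C\varepsilon(T)+CU_w^3+C\eta^4T^{-2}Z_w^{4,T}.$$
Replacing $v$ by $-v$ makes this bound two-sided. Thus $\mu_4(T)\le C\eta^{-3}\varepsilon(T)+C\eta\zeta_4(T)$, with $C$ independent of $\eta$. By Lemma B.1,
$$\zeta_4(T)\le C\eta^{-3}\gamma(T)+C\eta\sum_{t<T}(t/T)\zeta_4(t).$$
Since $\gamma(t)\le(T/t)^{3/4}\gamma(T)$, we have $\sum_{t<T}(t/T)\gamma(t)\le C\gamma(T)$. For a sufficiently small fixed $\eta$, induction on $T$ gives $\zeta_4(T)\le C\gamma(T)$. The bound on $\mu_4$ follows. ∎

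### B.3 A local comparison

Let $|w|\ge D$. By Lemma B.2 and Taylor expansion at zero, there is an $\mathcal F_a$-measurable $N_w\ge\mathbb P_a(\Omega_w^c)$, with $\mathbb EN_w\le Cn^{-2}$, such that
$$|\mathbb E_af(S_w)-\mathbb Ef(G_w)|\le CB\gamma(|w|)+C(1+B)N_w.\tag{11}$$
This holds almost surely, simultaneously for all $B$ and all $f$ with $|f|\le2$ and
$$\|\nabla^jf(y)\|\le B|w|^{-j/2}e^{c_2|y|/(2\sqrt{|w|})}\qquad(0\le j\le4).$$
In particular $f$ may depend on the past.

Let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Let $q_T$ be the probability density proportional to $e^{-c_3|y|/\sqrt T}$, where $c_3=c_2/8$. If the eigenvalues of $\Sigma$ are $\asymp T$, then for $j\le4$,
$$\|\nabla^j\phi_\Sigma(x+y)\|\le CT^{-j/2}e^{c_3|y|/\sqrt T}q_T(x).$$
Suppose also that $T\ge D$, $T/16\le|w|\le16T$, $|g|\le1$, and $\sigma\in[-1,1]$ is $\mathcal F_a$-measurable. Applying (11) to $((g-\sigma)*\phi_\Sigma)(S_a+\cdot)$ gives
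$$\big|\mathbb E_a(g*\phi_\Sigma)(S_b)-(g*\phi_{\Sigma+I_w})(S_a)\big|\le C\gamma(T)\,(|g-\sigma|*q_T)(S_a)+CN_w.\tag{12}$$

## C Proof of Theorems 2.2 and 2.4

By inserting analyses with $\mathcal C_k=\mathbb R^d$ and $\mathcal A_k=\emptyset$, we may assume that every group size lies in $[m,2m)$. Write $X_k=S_{n_k}$. For $0\le k<K$, let
$$\rho_k^L=\min_{k<l\le(k+L)\wedge K}\operatorname{dist}(X_k,\mathcal C_l^c),$$
where the distance to the empty set is infinite.

### C.1 Visits near the stopping region

A path near the stopping region has a fixed chance of stopping soon, so it cannot be there often. This is what removes the dependence on $K$.

**Lemma C.1.** *Let $L\ge1$ be an integer, and let the elements of $\mathcal K\subseteq\{0,\dots,K-1\}$ be at least $L$ apart. For every $c'>0$,*
$$\sum_{k\in\mathcal K}\mathbb E\big[e^{-c'\rho_k^{4L}/\sqrt{Lm}};\tau>k\big]\le C(c').$$

*Proof.* Let $M\le K$ be the supremum, over all such $L$ and $\mathcal K$, of $\sum_{k\in\mathcal K}\mathbb P(\tau>k,\ \rho_k^L\le\sqrt{Lm})$. For an integer $z\ge2$, split $\mathcal K$ into $z^2$ sets whose elements are at least $z^2L$ apart. This gives
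$$\sum_{k\in\mathcal K}\mathbb P(\tau>k,\ \rho_k^{4L}\le z\sqrt{Lm})\le z^2M.\tag{13}$$
So it suffices to show that $M\le C$.

At most one $k\in\mathcal K$ is less than $L$. For each of the others put $k'=k-L$ and
$$r_k=(Lm)^{-1/2}\min_{k<l\le(k+L)\wedge K}\operatorname{dist}(X_{k'},\mathcal C_l^c)\ \ge\ (Lm)^{-1/2}\rho_{k'}^{4L}.$$
Fix an integer $z_0\ge2$.

Suppose first that $r_k\le z_0$. By convexity, one of these $\mathcal C_l$ is disjoint from an open half-space within distance $(z_0+1)\sqrt{Lm}$ of $X_{k'}$. Apply (11) on $(n_{k'},n_l]$ to a minorant of the half-space's indicator, smoothed over distance $\sqrt{Lm}$. Since $\gamma(Lm)\le C\mathcal R$, when $\mathcal R$ is small in terms of $z_0$ we get
$$\mathbb P(\tau\le k+L\mid\mathcal F_{n_{k'}})\ge c(z_0)-C\sum_{k<l\le(k+L)\wedge K}N_{(n_{k'},n_l]}.$$
Each value of $\tau$ lies in at most two of the intervals $(k',k+L]$, and at most $K$ variables $N$ occur in total. Thus $\sum_k\mathbb P(\tau>k',\ r_k\le z_0)\le C(z_0)$.

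Suppose next that $z<r_k\le z+1$ for an integer $z\ge z_0$. Then $\rho_k^L\le\sqrt{Lm}$ forces $|X_k-X_{k'}|\ge(z-1)\sqrt{Lm}$. By (6), the conditional probability that this and $\Omega_{(n_{k'},n_k]}$ both occur is at most $Ce^{-cz}$.

Applying (13) to the indices $k'$ and combining the two cases gives
$$M\le C(z_0)+CM\sum_{z\ge z_0}(z+1)^2e^{-cz}.$$
Choose $z_0$ so that the coefficient of $M$ on the right is at most $1/2$. ∎

### C.2 Anti-concentration within a group

Fix $k$. Let $T_1$ be the largest scale not exceeding $m$. Put $a_T=n_k-T$ for scales $T<T_1$, and $a_{T_1}=n_{k-1}$. For $T<T_1$, the window $w_T=(a_{2T},a_T]$ has length in $[T,8T]$. With $c_4=c_3/2$, define
$$F_k=\partial\mathcal C_k\cup(\partial\mathcal A_k\setminus\mathcal C_k),\qquad\psi_T(x)=e^{-c_4\operatorname{dist}(x,F_k)/\sqrt T}+\sqrt{T/m}\,e^{-c_4\operatorname{dist}(x,\mathcal C_k^c)/\sqrt T}.$$
On any ball that misses $F_k$, the action taken at analysis $k$ is constant.

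**Lemma C.2.** *There are $p_k\ge0$ with $\sum_kp_k\le C$ such that, for all $k$ and all scales $T\le T_1$,*
$$\mathbb E[\psi_T(S_{a_T});\tau\ge k]\le C\sqrt{T/m}\,p_k+Cn^{-2}\log n.$$

*Proof.* For measurable $0\le\psi\le1$ put $\Psi_T=\mathbb E[(\psi*q_T)(S_{a_T});\tau\ge k]$.

Let $T<T_1$ and $g=\psi*q_T$. Since $g(x+y)\ge e^{-c_3|y|/\sqrt T}g(x)$, we have $g\le Cg*\phi_{T\,\mathrm{Id}}$. In $(g*\phi_{T\,\mathrm{Id}})(S_{a_T})$, replace the increments over $w_T,w_{2T},\dots$ by Gaussian ones, in that order. At $w_t$ the accumulated covariance has eigenvalues $\asymp t$. So (12) applies with kernel $q_{2t}$ and $\sigma=0$.

For $t\ge T$ we have $q_T*q_{2t}\le Cq_{2t}$. The final Gaussian density is at most $Cq_{T_1}$. Hence
$$\Psi_T\le C\Psi_{T_1}+C\sum_{T\le t<T_1}\gamma(t)\Psi_{2t}+Cn^{-2}\log n.$$
By (4) and the discrete Gronwall inequality,
$$\Psi_T\le C\Psi_{T_1}+Cn^{-2}\log n.\tag{14}$$
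This is trivial for $T=T_1$.

Now take $\psi=\psi_T/2$, noting that $\psi_T\le C\psi_T*q_T$. We use a standard volume bound: in a cube of side $s$, the points within distance $r$ of the boundary of a convex set have volume at most $C_drs^{d-1}$. Also $F_k$ lies in the closure of $\mathcal C_k^c$. It follows that, for a cube $Q$ of side $\sqrt m$,
$$m^{-d/2}\int_Q\psi_T\le C\sqrt{T/m}\,e^{-c\operatorname{dist}(Q,\mathcal C_k^c)/\sqrt m}.$$
Summing over cubes gives
$$(\psi_T*q_{T_1})(x)\le C\sqrt{T/m}\,e^{-c\operatorname{dist}(x,\mathcal C_k^c)/\sqrt m}.$$
Thus (14) proves the inequality with $p_k=\mathbb E[e^{-c\rho_{k-1}^1/\sqrt m};\tau\ge k]$. Lemma C.1 with $L=1$ bounds $\sum_kp_k$. ∎

### C.3 Decomposition of the error

For $k>K$ set $n_k=n+(k-K)m$ and $\mathcal C_k=\mathcal A_k=\emptyset$. For $i>n$ set $V_i=\mathrm{Id}$. Write $P_{j,k}f(x)=\mathbb Ef(x+G_{(n_j,n_k]})$. Define the Gaussian value functions by $u_k=0$ for $k\ge K$, and
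$$v_k=1_{\mathcal C_k}u_k+1_{\mathcal A_k\setminus\mathcal C_k},\qquad u_{k-1}=P_{k-1,k}v_k.$$
They take values in $[0,1]$, and $u_0(0)=\mathrm{OC}(G)$. Put
$$g_k=v_k-u_k=1_{\mathcal C_k^c}(1_{\mathcal A_k}-u_k),\qquad\mathcal E_{j,k}(f)=\mathbb E[f(X_k)-P_{j,k}f(X_j);\tau>j].$$
Telescoping gives
$$\mathrm{OC}(S)-\mathrm{OC}(G)=\sum_{k=1}^K\mathcal E_{k-1,k}(g_k)+\sum_{k=1}^K\mathcal E_{k-1,k}(u_k).\tag{15}$$

### C.4 The first sum in (15)

Each $u_k$ is $C/\sqrt m$-Lipschitz, being a Gaussian average of a bounded function. Hence
$$|g_k(x+y)-g_k(x)|\le2\cdot1\{|y|\ge\operatorname{dist}(x,F_k)\}+C1_{\mathcal C_k^c}(x)|y|/\sqrt m.\tag{16}$$
In particular, $(|g_k-g_k(x)|*q_T)(x)\le C\psi_T(x)$.

In $g_k(X_k)$, first replace the increment over $(a_D,n_k]$ by its Gaussian counterpart. By (6) and (16), the conditional cost is at most $C\psi_D(S_{a_D})+CN_{(a_D,n_k]}$.

Then replace the increments over $w_D,w_{2D},\dots$ in turn. By (12) with $\sigma=g_k(S_{a_{2T}})$, the cost at $w_T$ is at most $C\gamma(T)\psi_{2T}(S_{a_{2T}})+CN_{w_T}$.

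Lemma C.2 and (4) now give
$$|\mathcal E_{k-1,k}(g_k)|\le C\mathcal Rp_k+Cn^{-2}\log n.$$
Since $K\le n$ and $\mathcal R\ge n^{-1/2}$, the first sum is at most $C\mathcal R$ in absolute value.

### C.5 The second sum in (15)

Using the binary expansion of $K$, partition $(0,K]$ into blocks whose lengths are distinct powers of two. Bisect each repeatedly down to single analyses. For a block $(j,k]$ put
$$f_{j,k}=P_{k,2k-j}v_{2k-j},\qquad E_{j,k}=\mathcal E_{j,k}(f_{j,k}).$$
Then $f_{k-1,k}=u_k$. So the second sum equals the sum of $E_{j,k}$ over the initial blocks, plus the sum of $E_{j,i}+E_{i,k}-E_{j,k}$ over all bisections. By (12), an initial block of length $L$ contributes at most $C\gamma(Lm)+Cn^{-2}$.

Consider a bisection with $i=j+L$ and $k=j+2L$, and write $f=f_{j,k}$. From the definitions,
$$\begin{aligned}E_{j,i}+E_{i,k}-E_{j,k}={}&\mathcal E_{j,i}\big(P_{i,k}[v_k-P_{k,k+2L}v_{k+2L}]\big)\\&+\mathcal E_{i,k}\big(P_{k,k+L}[v_{k+L}-P_{k+L,k+2L}v_{k+2L}]\big)\\&-\mathbb E[f(X_k)-P_{i,k}f(X_i);\,j<\tau\le i].\end{aligned}\tag{17}$$

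The quantity $|v_r(x)-P_{r,s}v_s(x)|$ is at most the probability that the Gaussian walk, started at $x$ at analysis $r$, stops at one of the analyses $r,\dots,s-1$. For $s-r\le2L$, the Gaussian maximal inequality bounds this by
$$C\exp\Big\{-c\min_{r\le l<s}\operatorname{dist}(x,\mathcal C_l^c)^2/(Lm)\Big\}.$$
Apply (12), with $T=Lm$ and $\sigma=0$, to each term of (17). The absolute value of (17) is then at most
$$C\gamma(Lm)\Big\{\sum_{r\in\{j,i\}}\mathbb E\big[e^{-c\rho_r^{4L}/\sqrt{Lm}};\tau>r\big]+\mathbb P(j<\tau\le i)\Big\}+Cn^{-2}.$$
If an analysis beyond $K$ is involved, the corresponding $\rho_r^{4L}$ is zero, so the bound still holds.

For fixed $L$, the expressions in braces have bounded sum over the bisections, by Lemma C.1. There are fewer than $K$ bisections in all. By (4), the second sum in (15) is therefore at most
$$C\sum_{L=1,2,4,\dots}\gamma(Lm)+CKn^{-2}\le C\mathcal R$$
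in absolute value. This proves both theorems. ∎

## D Proof of Theorem 2.3

Replacing $\omega$ by $\omega\wedge n$ leaves $W=\sqrt n\,\mathcal B_\omega(n)$ unchanged. So we may assume $D\le2n$, and then (3) gives $\sqrt D\le CW$.

Put $\bar\omega(s)=\omega(s)\wedge s$, $\bar\omega(0)=0$, and $\delta_s=\bar\omega(s)-\bar\omega(s-1)$. By concavity, $1=\delta_1\ge\delta_2\ge\dots\ge0$.

Let $\theta_0=0$ and $Y_i=\theta x_i+\xi_i$, where the $\xi_i$ are independent standard normal variables. For $0<\eta\le1/2$, choose $x_i>0$ from the past by
$$x_i^2=1-\eta\,\delta_{n-i+1}\operatorname{sgn}(S_{i-1}),\qquad S_i=\sum_{l\le i}x_lY_l.$$
Then $J_w=\sum_{i\in w}x_i^2$ differs from $|w|$ by at most $\eta\bar\omega(|w|)$, so every $\Omega_w$ holds surely. Also $\hat\theta_n=S_n/J_n$.

Let $\Phi$ be the standard normal distribution function. Telescoping over the number $s$ of remaining observations gives
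$$\mathbb P(S_n>0)-\tfrac12=\sum_{s=1}^n\mathbb E\bigg[\Phi\bigg(\frac{S_{n-s}}{\sqrt{s-\eta\delta_s\operatorname{sgn}S_{n-s}}}\bigg)-\Phi\bigg(\frac{S_{n-s}}{\sqrt s}\bigg)\bigg].\tag{18}$$
Each integrand is nonnegative. It is at least $c\eta\delta_s/s$ when $\sqrt s\le S_{n-s}\le2\sqrt s$.

The model also satisfies (L) with the modulus $1+\eta\omega$. Splitting the series at $D$ shows that
$$\sqrt n\,\mathcal B_{1+\eta\omega}(n)\le C(1+\sqrt{\eta D}+\eta W)\le C(1+\sqrt\eta\,W).$$
Theorem 2.2, with a single analysis at $n-s$, therefore gives
$$\mathbb P(\sqrt s\le S_{n-s}\le2\sqrt s)\ge c\sqrt{s/n}\qquad(s_0<s\le n/2).$$
Here $\sqrt{s_0}=C_0(1+\sqrt\eta\,W)$, and $C_0$ does not depend on $\eta$.

Interchanging sums and using monotonicity,
$$W\le3\sum_{s\le n}\frac{\delta_s}{\sqrt s}\le9\sum_{s\le n/2}\frac{\delta_s}{\sqrt s}.$$
So (18) is at least $c\eta n^{-1/2}(W/9-2\sqrt{s_0})$. Fix $\eta$ with $2C_0\sqrt\eta\le1/18$. The theorem follows when $W\ge72C_0$.

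If $W<72C_0$, take instead $x_i=1$ for $i<n$, and keep the rule above for $i=n$. Then $S_{n-1}$ is exactly Gaussian. The single remaining term in (18) is at least $c/\sqrt n$, which suffices because $W$ is bounded. ∎

## E Proof of Corollary 2.1

We first show that, under (L) or (M), any statistics $\tilde X_k$ and any $r\ge0$ satisfy
$$|\mathrm{OC}(\tilde X)-\mathrm{OC}(S)|\le C\mathcal R+Cr/\sqrt m+\mathbb P\big(\max_k|\tilde X_k-X_k|>r\big).\tag{19}$$
Outside the last event, the two procedures can differ only if $\tau\ge k$ and $\operatorname{dist}(X_k,F_k)\le r$ for some $k$. Let $T$ be the least scale with $T\ge r^2$. If $T\ge T_1$, then $r\ge c\sqrt m$ and (19) is trivial. Otherwise (6) gives
$$\mathbb P_{a_T}\big(\operatorname{dist}(X_k,F_k)\le r\big)\le C\psi_T(S_{a_T})+N_{(a_T,n_k]}.$$
Summing over $k$ with Lemma C.2 proves (19).

For $\omega(t)=\kappa\sqrt t$ we have $\mathcal R\le C\kappa(\log n)^j/\sqrt m$. We may assume that this quantity is small.

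Let $\Omega^*$ be the event that all the window bounds on the Hessian hold. It has probability at least $1-n^{-14}$. Fix $N=n_k$ and $0<s\le1$. Partition $(0,N]$ into at most $2N/t$ windows of length at most $t=N\wedge\lfloor s^{-2}\rfloor$. On $\Omega^*$ this gives
$$\sup_{|\theta-\theta_0|\le s}\|J_N(\theta)-H_N\|\le3\kappa(\sqrt N+Ns).\tag{20}$$
Thus, on the ball of radius $s_1=1/(12\lambda\kappa)$, the eigenvalues of $J_N$ lie in $[N/(2\lambda),2\lambda N]$. A root in that ball satisfies $|\hat\theta_N-\theta_0|\le2\lambda|S_N|/N$. By Taylor's formula and (20),
$$|H_N(\hat\theta_N-\theta_0)-S_N|\le C\kappa(1+|S_N|^2/N).$$

In case (i), likelihood ratios have mean one, so $\mathbb E[e^{u^TS_N};\Omega^*]\le e^{\lambda N|u|^2}$ for $|u|\le s_1$. We use this with $|u|^2=(\log n)/N$ in the signed coordinate directions. In case (ii), we use the exponential moment in (M). In both cases, Markov's inequality and a union bound give
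$$\max_k|S_{n_k}|^2/n_k\le C(\log n)^j$$
with probability at least $1-C/n$. The stated bound follows from (19) with $r=C\kappa(\log n)^j$, together with Theorem 2.2 or 2.4.

Finally, on the same events $|S_N|<Ns_1/(4\lambda)$. The log-likelihood on the sphere of radius $s_1$ is then strictly below its value at $\theta_0$. Under concavity, the maximizer exists and lies inside that sphere, so the last term in the corollary is not needed. ∎
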